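# Compatibility of longitudinal relative risks with a common binary outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative structural nested mean models (SNMMs) describe the effect of a time-varying treatment on a binary outcome through conditional relative risks, or blips. The blips are known to be variation independent. However, the distributions that realize them may give the outcome a negligible probability, whereas the prevalence in a study is observed. We ask how common the outcome can be when the blips are given. We derive an exact formula for the maximal prevalence and evaluate it for time-homogeneous Markov models with $K$ follow-ups. There is a phase transition: the maximal prevalence is bounded away from zero, is of order $K^{-1/2}$, or decays exponentially at a rate that we identify. The answer is not monotone in the effect size. Every sufficiently small nonzero effect forces an exponentially rare outcome, while suitable large effects can act at arbitrarily many time points on an outcome that remains common. To represent such an outcome, a nuisance model must look back over order $\log K$ time points, and this order suffices.

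## 1 Introduction

Many biomedical studies record a treatment on a large number of occasions and an outcome at the end of follow-up. In a micro-randomized trial, for example, a participant may be randomized hundreds of times before a distal outcome is assessed (Qian, 2025). The SNMMs of Robins (1994) give a parsimonious description of such studies, since the same effect parameters may be used on every occasion.

With a binary outcome, one must check that the posited effects can hold together. Richardson et al. (2017) introduced the odds product for this purpose in the point exposure case. Wang et al. (2023) showed that in the longitudinal case additive blips are variation dependent, while multiplicative blips are not. They completed the latter to a variation independent parameterization, and proposed time-homogeneous Markov models for long follow-up. Related parameterizations are given by Yin et al. (2022), Evans and Didelez (2024) and Zhao et al. (2026).

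The multiplicative scale succeeds because all risks can be scaled down without changing any ratio. An analyst cannot scale them at will, since the fitted model has to reproduce the proportion of subjects with the outcome. It is well known that relative risks restrict the baseline risk, and Wang et al. (2023) compute this restriction for given values of their other nuisance parameters. But the baseline risk refers to a treatment history that almost nobody follows in a long study, and the nuisance parameters are unknown. We are not aware of an earlier treatment of the question that remains: *given the blips, how common can the outcome be?*

The closest results are the "piranha theorems" collected by Tosh et al. (2022), which limit the number of weakly dependent variables that can be strongly associated with one outcome. They suggest that a fixed nonzero effect at each of many time points should force a rare outcome, and that a larger effect should force a rarer one. We show that both suggestions fail for multiplicative blips. What matters is the order of two constants: the mean log relative risk $\mu$ accrued per time point, and the value $\lambda$ of a risk-sensitive control problem. Away from the null, the outcome can remain common if and only if $\lambda<\mu$.

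Our arguments borrow from several other areas. The constant $\lambda$ is of the kind introduced by Howard and Matheson (1972). Our construction is a variant of the recursion of Lindley (1952), and we truncate it by a monotone coupling in the manner of Loynes (1962). The decay rate has the form of the exponent of Gallager (1965). The three regimes parallel those for the survival of a branching process in a random environment (Kozlov, 1976; Geiger et al., 2003). Here, in addition, one must optimize over exponentially many nuisance parameters.

Section 2 sets up the problem and Section 3 contains the main results. Section 4 gives consequences for nuisance modeling and testing, Section 5 an example, and Section 6 a discussion. All proofs are in the Supporting Information.

## 2 Framework and problem description

### 2.1 Review of multiplicative SNMMs

We observe $L_0,A_0,\ldots,L_K,A_K,Y$ in this order. The treatments $A_k$ and the outcome $Y$ are binary, and the covariates $L_k$ take values in a finite set $\mathcal L$ with at least two elements. Any further baseline covariates are held fixed. Write $H_k=(\overline L_k,\overline A_{k-1})$ and $N=K+1$. The *design* consists of
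$$
\nu(l)=P(L_0=l),\quad \pi_k(a\mid h)=P(A_k=a\mid H_k=h),\quad \eta_k(l\mid h,a)=P(L_{k+1}=l\mid H_k=h,A_k=a),
$$
all assumed positive. The distribution is completed by a risk function $p(h_K,a_K)=E[Y\mid h_K,a_K]\in(0,1)$.

We assume consistency and sequential ignorability. The blips are
$$
\theta_k(h_k)=\frac{E[Y(\overline a_{k-1},1,\mathbf 0)\mid H_k=h_k]}{E[Y(\overline a_{k-1},0,\mathbf 0)\mid H_k=h_k]},\qquad k=0,\ldots,K,
$$
and we put $\alpha_k=\log\theta_k$. The g-null hypothesis states that all blips equal one.

Let $V_k(h_k)$ be the denominator of $\theta_k(h_k)$. To treat all time points alike, append a dummy covariate $L_N$ with any positive kernel $\eta_K$, and set $V_N(h_K,a_K,l)=p(h_K,a_K)$. The g-formula gives
$$
V_k(h)\,\theta_k(h)^a=\sum_l\eta_k(l\mid h,a)\,V_{k+1}(h,a,l),\qquad a=0,1,\quad k=0,\ldots,K. \tag{1}
$$
Equivalently, there are positive probability kernels $q_k$ such that
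$$
V_{k+1}(h,a,l)=V_k(h)\,\theta_k(h)^a\,\frac{q_k(l\mid h,a)}{\eta_k(l\mid h,a)}. \tag{2}
$$
This is a form of the decomposition in Robins (1997). Given $\eta_k$, the kernel $q_k$ carries the same information as the ratios $V_{k+1}(h,a,l)/V_{k+1}(h,a,l')$, which Wang et al. (2023) call *$L$ blips*. Their remaining nuisance parameter, the generalized odds product, then determines $V_0$.

### 2.2 The maximal prevalence

For a given design and given blips, let $P_K^*$ be the supremum of $P(Y=1)$ over all risk functions with these blips. By rescaling $p$, the attainable prevalences are exactly the interval $(0,P_K^*)$.

Call $(V_0,\ldots,V_N)$ *admissible* if it takes values in $(0,1]$ and satisfies (1). We allow $V_N$ to depend on $L_N$. For an admissible system and $0<t<1$, the risk function $p=t\sum_l\eta_KV_N$ has blips $\theta_k$ and prevalence $tE[V_N]$. Hence
$$
P_K^*=\sup\{E[V_N(H_N)]: V\text{ admissible}\}. \tag{3}
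$$

## 3 Maximal prevalence under multiplicative SNMMs

### 3.1 A formula for the maximal prevalence: The general case

Define the *ceiling* by $M_N=1$ and
$$
M_k(h)=\min_{a=0,1}\ \theta_k(h)^{-a}\sum_l\eta_k(l\mid h,a)\,M_{k+1}(h,a,l). \tag{4}
$$
Backward induction shows that $V_k\le M_k\le1$ for every admissible system. The following algorithm follows (2) until the ceiling is reached, and then moves the excess to other covariate values.

**Algorithm 1.** *An admissible system from positive kernels $q=(q_0,\ldots,q_K)$.*

1. Set $V_0=M_0$.
2. For $k=0,\ldots,K$ and each $(h,a)$, set
$$
V_{k+1}(h,a,l)=\min\Big\{M_{k+1}(h,a,l),\ t\,\frac{q_k(l\mid h,a)}{\eta_k(l\mid h,a)}\Big\},
$$
where $t=t(h,a)$ is the smallest positive number for which (1) holds.

From now on, functions written without arguments are evaluated along the observed history.

**Theorem 1.** *For positive kernels $q$, let*
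$$
\Gamma_K(q)=E\Big[\min_{0\le j\le N}\ M_j\prod_{k=j}^{K}\theta_k^{A_k}\frac{q_k}{\eta_k}\Big].
$$
*For every design and all blips, $P_K^*=\sup_q\Gamma_K(q)$. Furthermore,*
$$
\Gamma_K(\eta)\le P_K^*\le\{(K+2)\,\Gamma_K(\eta)\}^{1/2}.
$$

The last display involves no optimization over nuisance parameters. In any sequence of models, $P_K^*$ is exponentially small if and only if $\Gamma_K(\eta)$ is.

### 3.2 A phase transition: The Markov case

We now adopt the Markov specification of Wang et al. (2023) for the blips and the design, leaving the $L$ blips unrestricted.

**Assumption 1.** The functions $\theta_k=\theta(l_k)$, $\pi_k=\pi(a_k\mid l_k)$ and $\eta_k=\eta(l_{k+1}\mid l_k,a_k)$ depend only on the arguments shown. They and $\nu$ do not vary with $k$ or $K$.

Let $\mu$ be the mean of $A_k\alpha(L_k)$ under the stationary distribution of the chain. For positive functions $u$ on $\mathcal L$ and $0\le s<1$, define
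$$
(\mathcal Mu)(l)=\min_a\ \theta(l)^{-a}\sum_{l'}\eta(l'\mid l,a)\,u(l'),
$$
$$
(\mathcal T_su)(l)=\sum_a\pi(a\mid l)\,\theta(l)^{sa}\Big\{\sum_{l'}\eta(l'\mid l,a)\,u(l')^{1/(1-s)}\Big\}^{1-s}.
$$
Each operator has a positive eigenvector, and the corresponding eigenvalue is unique (Section S2.1). Denote these eigenvalues by $e^{-\lambda}$ and $e^{\Lambda(s)}$, and put
$$
I=\sup_{0\le s<1}\{s\lambda-\Lambda(s)\}. \tag{5}
$$
By (4), $M_0=\mathcal M^N1$ is the minimum over treatment regimes of the expectation of $\prod_k\theta^{-A_k}$ given $L_0$. Thus $\lambda$ is the best long-run rate at which a risk-averse decision maker can accumulate log relative risk.

We write $x_K\asymp y_K$ if $x_K/y_K$ is bounded away from zero and infinity.

**Theorem 2.** *Suppose that Assumption 1 holds and $\theta\not\equiv1$. Then $P_K^*=\exp\{-IK+o(K)\}$, and*

*(a) if $\lambda<\mu$, then $P_K^*\asymp1$;*

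*(b) if $\lambda=\mu$, then $P_K^*\asymp K^{-1/2}$;*

*(c) if $\lambda>\mu$, then $I>0$.*

To see where the threshold comes from, note that the log ceiling starts near $-\lambda K$ and rises at rate $\lambda$. When $q=\eta$, the treatments received raise $\log V_k$ at average rate $\mu$. So $\log(V_k/M_k)$ behaves like a random walk with drift $\mu-\lambda$, reflected at zero. If the drift is positive, a typical subject stays near the ceiling and ends with an appreciable risk.

Other choices of $q$ can only lower the drift, since $E\log(q_k/\eta_k)\le0$. They still matter when the drift is negative, because they can direct risk to the unusual covariate histories that dominate the prevalence. The exponent (5) accounts for the best such choice.

The next result shows that case (a) occurs for every Markov design. It also describes what can be said when the covariate distribution is unknown. Write $x^+=\max(x,0)$ and
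$$
\lambda_*=\min_l\alpha(l)^+,\qquad \mu^*=\max_l\pi(1\mid l)\,\alpha(l).
$$

**Proposition 1.** *Let $\theta$ and $\pi$ be as in Assumption 1.*

*(a) For every $\eta$ as in Assumption 1, we have $\lambda<\mu$ once any one value $\theta(l)$ is large enough, the others being held fixed.*

*(b) If $\lambda_*<\mu^*$, then $\lambda<\mu$ for some such $\eta$.*

*(c) If $\lambda_*>\mu^*$, there is $c>0$ such that $P_K^*\le e^{-cK}$ for every covariate process, Markov or not.*

A constant blip $\theta\ne1$ falls under (c). A common outcome therefore requires effect modification by the time-varying covariate.

### 3.3 Small effects

Near the g-null the situation is different, and time homogeneity is not needed. Let $\|\alpha_k\|=\max_l|\alpha_k(l)|$.

**Theorem 3.** *Suppose that $\theta_k=\theta_k(l_k)$ and $\eta_k=\eta_k(l_{k+1}\mid l_k,a_k)$, while $\pi_k$ may depend on the whole history. Suppose that all values of $\nu,\pi_k,\eta_k$ are at least $\varepsilon$, and that $\|\alpha_k\|\le\varepsilon^4$ for all $k$. Then*
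$$
\tfrac34\,\varepsilon^3\sum_{k=0}^K\|\alpha_k\|\ \le\ -\log P_K^*\ \le\ 2\sum_{k=0}^K\|\alpha_k\|.
$$

Under Assumption 1, every small nonzero effect thus belongs to case (c) of Theorem 2. At a fixed prevalence, $\|\alpha\|$ is either $O(1/K)$ or larger than $\varepsilon^4$, with no values in between.

For comparison, additive blips $\gamma_k(l_k)$ always satisfy $\varepsilon\sum_k\|\gamma_k\|\le1$. This follows by contrasting the regime that treats when $\gamma_k>0$ with the regime that treats when $\gamma_k<0$. Once the prevalence is fixed, small multiplicative blips obey a constraint of the same form. Large ones need not.

## 4 Consequences for modeling and testing

### 4.1 Memory of the nuisance model

Say that a risk function has *memory $m\ge1$* if, for each $k\le K-1$, the kernel $q_k(\cdot\mid h_k,a_k)$ depends only on the pairs $(l_j,a_j)$ with $k-m<j\le k$. Under Assumption 1 this is the same as requiring the $L$ blips to depend only on these pairs. The dependence on $k$ and $K$ is unrestricted, as is the generalized odds product. Let $P^*_{K,m}$ be the maximal prevalence in this class.

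**Theorem 4.** *Suppose that Assumption 1 holds and $\theta\not\equiv1$. Let $\kappa=e^{\|\alpha\|}$, and let $\varepsilon$ be the smallest value of $\nu,\pi,\eta$.*

*(a) There is an integer $d$, not depending on $K$ or $m$, such that with $b=m+d+1$,*
$$
P^*_{K,m}\le\exp\big\{-(1-\kappa^{-1/2})\,\varepsilon^{2b}\lfloor N/b\rfloor\big\}.
$$

*(b) If $\lambda<\mu$, there are $c,C>0$ such that $P^*_{K,m}\ge c$ whenever $K\ge2$ and $m\ge C\log K$.*

By (a), the prevalence tends to zero if $m\le c\log K$ with $c<1/\{2\log(1/\varepsilon)\}$. When a common outcome is possible, memory of order $\log K$ is therefore necessary and sufficient to represent it.

The nuisance model of Wang et al. (2023) has $m=1$, and the extension in their supplement has $m=2$. Both force an exponentially rare outcome for every fixed $\theta\not\equiv1$, even when the causal model does not.

### 4.2 Sample size

The exponent $I$ also gives the number of subjects needed to detect the effect under the most favorable nuisance parameters.

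**Proposition 2.** *Suppose that Assumption 1 holds with a known design and $\theta\not\equiv1$. Fix $\delta>0$ and a significance level. Consider $n$ independent subjects and let $K\to\infty$.*

*(a) If $n\le e^{(I-\delta)K}$, the power of any test of the g-null is at most its level plus $o(1)$, uniformly over risk functions with blips $\theta$.*

*(b) If $n\ge e^{(I+\delta)K}$, there are risk functions with blips $\theta$ against which an exact binomial test has power tending to one.*

## 5 Illustration with a micro-randomized trial

Let $L_k$ indicate that a participant is receptive to a prompt. Suppose the $L_k$ are independent Bernoulli($w$) variables, unaffected by treatment, and that prompts are sent with a constant probability $\pi$. Let $\theta(0)=1$ and $\theta(1)=\vartheta>1$, and put $\beta=1-w+w/\vartheta$. Then
$$
\lambda=-\log\beta,\qquad \mu=w\pi\log\vartheta,\qquad
\Lambda(s)=(1-s)\log\big\{1-w+w(1-\pi+\pi\vartheta^s)^{1/(1-s)}\big\}.
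$$
As a function of $\log\vartheta$, the difference $\lambda-\mu$ is concave, starts from zero with positive slope, and tends to $-\infty$. Hence there is a threshold $\vartheta_c>1$ such that the outcome must be exponentially rare for $1<\vartheta<\vartheta_c$ and can be common for $\vartheta>\vartheta_c$.

For $w=\pi=1/2$, we have $\vartheta_c=t^4\approx11.44$, where $t^3=t^2+t+1$. In this design $\vartheta=2$ gives $I\approx0.042$, whereas setting all $L$ blips to one gives the decay rate $\log(8/5)\approx0.47$. The threshold can be moderate: for $w=0.2$ and $\pi=0.8$, it is about $1.75$.

Algorithm 1 with $q=\eta$ has a closed form here. Start from $U_{-1}=1$ and let
$$
U_k=\begin{cases}
\vartheta^{A_k}\min\{\beta U_{k-1},\,1/\vartheta\}, & L_k=1,\\[4pt]
\max\Big\{\beta U_{k-1},\ \dfrac{\beta U_{k-1}-w/\vartheta}{1-w}\Big\}, & L_k=0.
\end{cases}
$$
Take the risk to be any fixed fraction of $U_K$. One checks that $0<U_k\le1$, and that setting $A_k=0$ and averaging over $L_k$ gives $\beta U_{k-1}$. The blip is therefore exactly $\vartheta^{L_k}$ at every time point and for every $K$. When $\vartheta>\vartheta_c$, the prevalence in this model stays bounded away from zero.

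## 6 Discussion

Variation independence ensures that any multiplicative blips are realized by some distribution. We have determined, for Markov models, when they are realized by a distribution with a common outcome. The same calculations provide a check on a fitted SNMM: inequality (S4) below is free of the $L$ blips and takes $O(K)$ operations to evaluate, so it can be compared with the observed prevalence.

There is no conflict with the piranha theorems. An early blip compares two risks under no further treatment, and both may be exponentially small even though the outcome is common in the study. A large blip then need not produce an appreciable association between that treatment and the outcome.

Theorem 2 uses a finite covariate space and positive transition probabilities. We have not determined the subexponential factor in case (c), and we have not optimized the constants in Theorems 3 and 4.

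---

# Supporting Information

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $K$, $m$ or $q$. For kernels $q$ we write
$$
Z_j=\prod_{k=j}^Kq_k/\eta_k,
$$
so that $Z_N=1$ and $E[Z_j\mid H_j]=1$.

## S1 Proof of Theorem 1

Let $V$ be admissible, with kernels $q$. By (2), for every $j$,
$$
V_N=V_jZ_j\prod_{k=j}^K\theta_k^{A_k}\le M_jZ_j\prod_{k=j}^K\theta_k^{A_k}. \tag{S1}
$$
Hence $E[V_N]\le\Gamma_K(q)$.

Conversely, fix $q$ and run Algorithm 1. Suppose that $0<V_k(h)\le M_k(h)$. The function
$$
f(t)=\sum_l\eta_k\min(M_{k+1},\,tq_k/\eta_k)
$$
is continuous and nondecreasing, with $f(0)=0$. For large $t$ it equals $\sum_l\eta_kM_{k+1}$, which is at least $M_k\theta_k^a$ by (4). So $f(t)=V_k\theta_k^a$ has a smallest root, and the algorithm produces an admissible system.

Since $f(t)\le t$, the root is at least $V_k\theta_k^a$. Therefore
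$$
V_{k+1}\ge\min\{M_{k+1},\ V_k\theta_k^{A_k}q_k/\eta_k\}. \tag{S2}
$$
Iterating (S2) from $V_0=M_0$ gives $E[V_N]\ge\Gamma_K(q)$. With (3), this proves the formula and the lower bound.

For the upper bound, let $\Xi=\min_jM_j\prod_{k=j}^K\theta_k^{A_k}$, so that $E[\Xi]=\Gamma_K(\eta)$. By (S1) and $V_N\le1$,
$$
V_N\le V_N^{1/2}\le\Big(\Xi\sum_{j=0}^NZ_j\Big)^{1/2}.
$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

## S2 Proof of Theorem 2

### S2.1 The eigenvalues

Let $T$ be $\mathcal M$ or $\mathcal T_s$. It is continuous, order preserving and homogeneous of degree one. Since $\eta$ is positive, $c\max u\le(Tu)(l)\le C\max u$ for all $l$.

The map $u\mapsto Tu/\sum_l(Tu)(l)$ thus sends the set of probability vectors with entries at least $c/(C|\mathcal L|)$ into itself. By Brouwer's theorem, $Tu=\rho u$ for some positive $u$ and $\rho$. Applying $T^n$ to $u/\max u\le1\le u/\min u$ shows that $T^n1\asymp\rho^n$, so $\rho$ is unique. In particular,
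$$
c\,e^{-\lambda(N-k)}\le M_k=(\mathcal M^{N-k}1)(L_k)\le C\,e^{-\lambda(N-k)}. \tag{S3}
$$
Put $X_k=A_k\alpha(L_k)-\lambda$. Uniformly in $q$, we then have
$$
\Gamma_K(q)\asymp E\Big[\min_{0\le j\le N}Z_j\exp\Big(\sum_{k=j}^KX_k\Big)\Big].
$$

### S2.2 The exponent, and part (c)

*Upper bound.* Let $V$ be admissible and $0\le s<1$. For any positive $u$, Hölder's inequality and (1) give
$$
\sum_{l'}\eta\,V_{k+1}^s\,u(l')\le(V_k\theta^a)^s\Big\{\sum_{l'}\eta\,u(l')^{1/(1-s)}\Big\}^{1-s}.
$$
Averaging over $a$ yields $E[V_{k+1}^su(L_{k+1})\mid H_k]\le V_k^s(\mathcal T_su)(L_k)$. Iterate this, and use $V_N\le V_N^s$ and $V_0\le M_0$, to obtain
$$
P_K^*\le\sum_l\nu(l)\,\{(\mathcal M^N1)(l)\}^s\,(\mathcal T_s^N1)(l). \tag{S4}
$$
The right side is of order $e^{-N\{s\lambda-\Lambda(s)\}}$. Hence $\limsup K^{-1}\log P_K^*\le-I$.

*A second expression for $I$.* Let $\mathcal R$ be the compact convex set of distributions $r(l,a,l')$ under which $l$ and $l'$ have the same marginal. Define
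$$
\mu(r)=\sum r(l,a)\,a\,\alpha(l),\qquad
D_A(r)=\sum r(l,a)\log\frac{r(a\mid l)}{\pi(a\mid l)},
$$
$$
D_L(r)=\sum r(l,a,l')\log\frac{r(l'\mid l,a)}{\eta(l'\mid l,a)}.
$$
The divergences $D_A$ and $D_L$ are nonnegative, continuous and convex on $\mathcal R$.

Let $e^v$ be a positive eigenvector of $\mathcal T_s$. Apply the Gibbs identity $\log\sum Pe^f=\max_Q\{\sum Qf-\mathrm{KL}(Q\|P)\}$ to both sums in the definition of $\mathcal T_s$. This gives
$$
\Lambda(s)+v(l)=\max_{\pi',q}\sum_a\pi'(a\mid l)\Big[sa\alpha(l)-\log\frac{\pi'(a\mid l)}{\pi(a\mid l)}+\sum_{l'}q(l'\mid l,a)\Big\{v(l')-(1-s)\log\frac{q(l'\mid l,a)}{\eta(l'\mid l,a)}\Big\}\Big].
$$
Insert the conditional distributions of any $r\in\mathcal R$ and average over $r(l)$. The terms in $v$ cancel, leaving
$$
\Lambda(s)\ge s\mu(r)-D_A(r)-(1-s)D_L(r).
$$
Equality holds when $r$ is the stationary distribution of the maximizing kernels. Thus
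$$
s\lambda-\Lambda(s)=\min_{r\in\mathcal R}\big[D_A(r)+(1-s)D_L(r)+s\{\lambda-\mu(r)\}\big].
$$
The bracket is continuous, convex in $r$ and affine in $s$, and its minimum over $r$ is continuous on $0\le s\le1$. The minimax theorem gives
$$
I=\min_{r\in\mathcal R}\big[D_A(r)+\max\{D_L(r),\ \lambda-\mu(r)\}\big]. \tag{S5}
$$
Since $\pi$ and $\eta$ are positive, $D_A(r)=D_L(r)=0$ only when $r$ is the stationary distribution of the design, for which $\mu(r)=\mu$. So $I>0$ if and only if $\lambda>\mu$. This proves (c).

*Lower bound.* Take a strictly positive $r\in\mathcal R$ and set $q_k=r(l'\mid l,a)$. Let $P_r$ be the law of the chain with initial distribution $\nu$ and the kernels of $r$. Put $\delta=\mu(r)-\lambda+D_L(r)$. By the ergodic theorem, $P_r$-almost surely,
$$
\max_{n\le N}\Big|\sum_{k<n}\{X_k+\log(q_k/\eta_k)\}-n\delta\Big|=o(N),
$$
$$
\log\frac{P_r(H_N)}{P(H_N)}=N\{D_A(r)+D_L(r)\}+o(N).
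$$
By the first relation, $\min_jZ_j\exp(\sum_{k=j}^KX_k)=\exp\{-N(-\delta)^++o(N)\}$. Changing measure from $P$ to $P_r$ therefore gives
$$
\liminf_KK^{-1}\log\Gamma_K(q)\ge-D_A(r)-D_L(r)-(-\delta)^+.
$$
The right side is minus the bracket in (S5). Strictly positive distributions are dense in $\mathcal R$, so $\liminf K^{-1}\log P_K^*\ge-I$.

### S2.3 Part (a)

The chain $(L_k)$ is finite and irreducible, so its Poisson equation has a solution $g$ for which
$$
A_k\alpha(L_k)-\mu+g(L_{k+1})-g(L_k)
$$
is a bounded martingale difference sequence. Since $\mu>\lambda$, Azuma's inequality shows that for each fixed $B$,
$$
P\Big(\sum_{k=j}^{j+n-1}X_k\le B\Big)\le C_Be^{-cn}\qquad\text{for all } j,n. \tag{S6}
$$
Take $B=0$ and choose $n_0$ with $\sum_{n\ge n_0}C_0e^{-cn}\le1/2$. With probability at least $1/2$, every sum $\sum_{k=j}^KX_k$ with at least $n_0$ terms is positive. The shorter sums are bounded below by a constant. Hence $\Gamma_K(\eta)\ge c$.

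### S2.4 Part (b)

We need a ballot-type estimate. Such bounds are classical for random walks, and we include a proof for martingales.

**Lemma S1.** *Let $(G_i)$ be a martingale with $G_0=0$, increments bounded by $B$, and conditional variances at least $\sigma^2>0$. For $x\ge1$, let*
$$
\tau=\min\{i:G_i<-x-4\log(1+i)\},\qquad \tau_0=\min\{i:G_i<-1\}.
$$
*Then $P(\tau>n)\le Cx/\sqrt n$ and $P(\tau_0>n)\ge c/\sqrt n$ for $n\ge1$, where $c,C$ depend only on $B$ and $\sigma$.*

*Proof.* Put $e_n=x+B+4E\log\{1+(\tau\wedge n)\}$. We first show that
$$
P(\tau>n)\le Ce_n/\sqrt n. \tag{S7}
$$
This is trivial if $x>\sqrt n$. Otherwise, let $T$ be the minimum of $\tau$, $n$ and the first time that $G_i\ge\sqrt n$. Optional stopping gives $E[G_T^+]=E[(-G_T)^+]\le e_n$. Also $|G_T|\le C\sqrt n$, so
$$
\sigma^2E[T]\le E[G_T^2]\le C\sqrt n\,e_n.
$$
If $\tau>n$, then $G_T\ge\sqrt n$ or $T=n$. Markov's inequality for these two events gives (S7).

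Inserting the crude bound $e_n\le x+B+4\log(1+n)$ in (S7), we get
$$
E\log(1+\tau)\le\sum_{n\ge0}\frac{P(\tau>n)}{n+1}\le Cx.
$$
Thus $e_n\le Cx$, and (S7) gives the first claim.

Since $\tau_0\le\tau$ for $x=1$, the first claim implies $E[\tau_0\wedge n]\le C\sqrt n$. The variable $D=1+G_{\tau_0\wedge n}$ has mean one, is negative on $\{\tau_0\le n\}$, and satisfies $E[D^2]\le1+B^2E[\tau_0\wedge n]$. Hence
$$
1\le E[D;\,\tau_0>n]^2\le C\sqrt n\,P(\tau_0>n).\qquad\square
$$

Now let $\lambda=\mu$. Replacing $\nu$ by the stationary distribution changes (3) by a bounded factor. We may therefore take the chain to be stationary, and extend it to negative times. Put $S_i=\sum_{k=N-i}^{N-1}X_k$.

Read backward in time, the chain moves from $L_{k+1}$ to $(L_k,A_k)$ with a positive kernel. The Poisson equation for this reversed chain provides a function $\tilde g$ such that
$$
G_i=S_i+\tilde g(L_{N-i})-\tilde g(L_N)
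$$
is a martingale with bounded increments. Choose $l^*$ with $\alpha(l^*)\ne0$. The moves to $(l^*,0)$ and $(l^*,1)$ give increments that differ by $\alpha(l^*)$, so the conditional variances are bounded below. Thus Lemma S1 applies, and $|G_i-S_i|\le C$.

The lower bound follows at once:
$$
\Gamma_K(\eta)\ge cE\big[\exp\big(\min_{i\le N}S_i\big)\big]\ge cP(\tau_0>N)\ge c/\sqrt N.
$$

For the upper bound, take any admissible $V$. By (S1) and (S3), $V_N\le Ce^{S_i}Z_{N-i}$ for all $i\le N$. Let
$$
J=\max\{0\le j\le N:Z_{N-j}\ge(1+j)^4\},
$$
which exists because $Z_N=1$. On $\{J=j\}$ we have $Z_{N-j-i}\le(1+j)^4(1+i)^4$ for $1\le i\le N-j$. Since $S_j\le Cj$, on this event
$$
V_N\le B_j:=\min\Big\{1,\ e^{C(1+j)}\min_{1\le i\le N-j}(1+i)^4e^{S_{j+i}-S_j}\Big\},
$$
where $B_N=1$. The variable $B_j$ is a function of $H_{N-j}$, and Markov's inequality gives $P(J=j\mid H_{N-j})\le(1+j)^{-4}$. Therefore
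$$
E[V_N]\le\sum_{j=0}^N(1+j)^{-4}E[B_j].
$$
By stationarity, $(S_{j+i}-S_j)_i$ has the same law as $(S_i)_i$. For $y\ge0$, Lemma S1 with $x=y+C(1+j)$ gives
$$
P(B_j>e^{-y})\le\frac{C(1+j+y)}{\sqrt{N-j+1}}.
$$
Integrating against $e^{-y}dy$ bounds $E[B_j]$, and we conclude that
$$
E[V_N]\le C\sum_{j=0}^N\frac{(1+j)^{-3}}{\sqrt{N-j+1}}\le\frac C{\sqrt N}.\qquad\square
$$

## S3 Proof of Proposition 1

For positive $u$ we have $(\mathcal Mu)(l)\ge e^{-\alpha(l)^+}\min_a\eta(l\mid l,a)\,u(l)$. Taking $u$ to be the eigenvector gives
$$
\lambda\le\min_l\big\{\alpha(l)^+-\log\min_a\eta(l\mid l,a)\big\}. \tag{S8}
$$

(a) As one value of $\theta$ tends to infinity, $\mu\to\infty$. The right side of (S8) stays bounded because $|\mathcal L|\ge2$.

(b) Let $\eta(l'\mid l,a)=(1-\delta)1\{l'=l\}+\delta w(l')$, where $w$ is a positive probability vector. By (S8), $\lambda\le\lambda_*-\log(1-\delta)$. The stationary distribution is $w$, so $\mu=\sum_lw(l)\pi(1\mid l)\alpha(l)$. Take $\delta$ small and $w$ close to a point mass at a state attaining $\mu^*$.

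(c) For any covariate process, (4) gives $M_0\le e^{-N\lambda_*}$. For $0<s<1$, Jensen's inequality and (1) give $E[V_{k+1}^s\mid H_k]\le e^{\psi(s)}V_k^s$, where
$$
\psi(s)=\max_l\log\sum_a\pi(a\mid l)\theta(l)^{sa}=s\mu^*+o(s)\quad\text{as } s\to0.
$$
Hence $P_K^*\le e^{-N\{s\lambda_*-\psi(s)\}}$, and $s\lambda_*>\psi(s)$ for small $s$. $\square$

## S4 Proof of Theorem 3

By (4), $M_j\ge\exp(-\sum_{k\ge j}\|\alpha_k\|)$. Thus $\Gamma_K(\eta)\ge\exp(-2\sum_k\|\alpha_k\|)$, which is the right-hand inequality.

For the other inequality, note that $\varepsilon\le1/2$ and that $M_k$ is a function of $l_k$ alone. Define
$$
\overline M_k(l,a)=\sum_{l'}\eta_k(l'\mid l,a)M_{k+1}(l'),\qquad
\rho_k(l,a)=\frac{M_k(l)\,\theta_k(l)^a}{\overline M_k(l,a)}.
$$
By (4), $\max_a\rho_k(l,a)=1$ for each $l$. Let
$$
R_k=\max_{l,a}\{-\log\rho_k(l,a)\},\qquad \omega_k=\log\frac{\max M_k}{\min M_k},
$$
so that $\omega_N=0$.

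*Step 1: comparison of $R_k$, $\omega_k$ and $\|\alpha_k\|$.* Each average $\overline M_k(l,a)$ gives weight at least $\varepsilon$ to both the largest and the smallest value of $M_{k+1}$. The numbers $\log\overline M_k(l,a)$ therefore lie in an interval of length
$$
\log\frac{(1-\varepsilon)e^{\omega_{k+1}}+\varepsilon}{\varepsilon e^{\omega_{k+1}}+1-\varepsilon}\le(1-2\varepsilon)\,\omega_{k+1}.
$$
The inequality holds because the left side vanishes at $\omega_{k+1}=0$ and has derivative at most $1-2\varepsilon$. Now use the identities
$$
\log M_k(l)=\min_a\{\log\overline M_k(l,a)-a\alpha_k(l)\}=\log\overline M_k(l,0)+\log\rho_k(l,0),
$$
$$
\max_a\{-\log\rho_k(l,a)\}=\big|\alpha_k(l)-\log\overline M_k(l,1)+\log\overline M_k(l,0)\big|.
$$
They imply
$$
\omega_k\le\min(\|\alpha_k\|,R_k)+(1-2\varepsilon)\omega_{k+1},\qquad
\big|R_k-\|\alpha_k\|\big|\le(1-2\varepsilon)\omega_{k+1}.
$$
Write $R=\sum_kR_k$. Backward induction with $\|\alpha_k\|\le\varepsilon^4$, and summation over $k$, give
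$$
\omega_k,\ R_k\le\frac{\varepsilon^3}2\le\frac1{16},\qquad
\sum_k\omega_k\le\frac R{2\varepsilon},\qquad
\sum_k\|\alpha_k\|\le\frac R{2\varepsilon}. \tag{S9}
$$

*Step 2: the loss at one time point.* For an admissible system let
$$
U_k=\frac{V_k\theta_k^{A_k}}{\overline M_k}=\frac{V_k}{M_k}\,\rho_k\le1.
$$
Since $\overline M_K=1$, we have $E[V_N]=E[U_K]\le E[U_K^{1/2}]$.

Fix $k\ge1$ and condition on $(H_{k-1},A_{k-1})$. Write $\eta(l)$ for the conditional distribution of $L_k$, and let $g(l)=\sum_a\pi_k\,\rho_k(l,a)^{1/2}\le1$. The Cauchy–Schwarz inequality and (1) give
$$
E[U_k^{1/2}\mid H_{k-1},A_{k-1}]=\sum_l\eta\,\Big(\frac{V_k}{M_k}\Big)^{1/2}g\le U_{k-1}^{1/2}\Big(\overline M_{k-1}\sum_l\frac{\eta\,g^2}{M_k}\Big)^{1/2}.
$$
By the Kantorovich inequality,
$$
\overline M_{k-1}\sum_l\frac{\eta}{M_k}\le\cosh^2(\omega_k/2)\le1+\omega_k^2/2.
$$
At a state $l$ attaining $R_k$, Jensen's inequality gives $1-g(l)^2\ge\varepsilon(1-e^{-R_k})\ge\varepsilon R_ke^{-R_k}$. With (S9), this yields
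$$
\overline M_{k-1}\sum_l\frac{\eta\,(1-g^2)}{M_k}\ge\varepsilon^2R_ke^{-\omega_k-R_k}\ge\tfrac78\,\varepsilon^2R_k.
$$
Hence
$$
E[U_k^{1/2}]\le E[U_{k-1}^{1/2}]\,\big(1+\omega_k^2/2-\tfrac78\varepsilon^2R_k\big)^{1/2}.
$$
For $k=0$, the bounds $V_0\le M_0$ and $\nu\ge\varepsilon$ give $E[U_0^{1/2}]\le(\sum_l\nu g^2)^{1/2}\le(1-\tfrac78\varepsilon^2R_0)^{1/2}$.

*Step 3: summation.* By (S9), $\sum_k\omega_k^2/2\le\varepsilon^2R/8$. Multiplying the bounds of Step 2, we obtain
$$
E[V_N]\le\exp\big(-\tfrac38\varepsilon^2R\big)\le\exp\Big(-\tfrac34\varepsilon^3\sum_k\|\alpha_k\|\Big).\qquad\square
$$

## S5 Proof of Theorem 4

### S5.1 Part (a)

We show that a typical history can be altered in many separate places, each alteration raising its risk by a fixed factor.

Take a risk function with memory $m$, and let $V_N=p$, so that $q_K=\eta$. By (2),
$$
V_N=V_0(L_0)\prod_{j=0}^KF_j,\qquad F_j=\theta^{A_j}q_j/\eta_j.
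$$
The factor $F_j$ involves only $L_{j+1}$ and the variables at times $j-m+1,\ldots,j$.

Choose $l^*$ with $|\alpha(l^*)|=\|\alpha\|$, and label the two treatments $a^+,a^-$ so that $\theta(l^*)^{a^+-a^-}=\kappa$. The matrix $P_0=\eta(\cdot\mid\cdot,0)$ is positive. Hence there is $d\ge1$ such that $P_0^d(l,l'')\le\kappa^{1/2}P_0^d(l',l'')$ for all $l,l',l''$.

Fix a time $k$ with $k+d+m\le K$ and a history $h_k$ ending in $l^*$. Consider continuations with treatment $a$ at time $k$ and no treatment at times $k+1,\ldots,k+d+m-1$. Write
$$
x=(l_{k+1},\ldots,l_{k+d}),\qquad z=(l_{k+d+1},\ldots,l_{k+d+m}),
$$
and let $V(a,x,z)$ be the resulting value of $V_{k+d+m}$. By (1), its mean under $a^+$ is $\kappa$ times its mean under $a^-$. By the choice of $d$, each $z$ is at most $\kappa^{1/2}$ times as likely under $a^+$ as under $a^-$. It follows that there are $z,x^+,x^-$ with
$$
V(a^+,x^+,z)\ge\kappa^{1/2}\,V(a^-,x^-,z). \tag{S10}
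$$
Indeed, otherwise $\max_xV(a^+,x,z)<\kappa^{1/2}\min_xV(a^-,x,z)$ for all $z$, and the ratio of the two means would be less than $\kappa$. Fix one such triple for each $h_k$.

Divide time into $\lfloor N/b\rfloor$ consecutive blocks of length $b$. Call the block starting at $k$ *improvable* if $L_k=l^*$ and the observed continuation is $(a^-,x^-,z)$. Given the past, this has probability at least $\varepsilon^{2b}$.

In an improvable block, replace $(a^-,x^-)$ by $(a^+,x^+)$. This leaves $L_k$ unchanged and affects only times $k,\ldots,k+d$. So it changes only the factors $F_k,\ldots,F_{k+d+m-1}$, and by (S10) it multiplies their product by at least $\kappa^{1/2}$. Different blocks affect disjoint sets of factors, so all the replacements can be made together.

If $D$ blocks are improvable, the altered history has risk at least $\kappa^{D/2}V_N$. This risk is at most one. Therefore
$$
E[V_N]\le E[\kappa^{-D/2}]\le\{1-\varepsilon^{2b}(1-\kappa^{-1/2})\}^{\lfloor N/b\rfloor},
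$$
which proves (a).

### S5.2 Part (b)

Write one step of Algorithm 1 with $q=\eta$ as $V_{k+1}=\Phi_k(V_k)$. The map $\Phi_k$ depends only on $(L_k,A_k,L_{k+1})$, is nondecreasing, and sends $(0,M_k]$ into $(0,M_{k+1}]$.

Let $V_k^{(j)}$, $k\ge j$, be the result of starting this recursion from $M_j$ at time $j$. Monotonicity gives $V_k^{(j)}\le V_k^{(j')}$ for $j\le j'\le k$. Put $j(k)=\max(0,k-m+1)$ and $\widehat V_k=V_k^{(j(k))}$, and define
$$
\widetilde V_0=M_0,\qquad \widetilde V_{k+1}=\widetilde V_k\,\frac{\Phi_k(\widehat V_k)}{\widehat V_k}.
$$
This system satisfies (1), because the average of $\Phi_k(v)$ over $L_{k+1}$ is $v\theta^{A_k}$. It has memory $m$ by construction. Also $\widetilde V_k\le\widehat V_k\le1$, by induction:
$$
\widetilde V_{k+1}\le\Phi_k(\widehat V_k)=V_{k+1}^{(j(k))}\le\widehat V_{k+1}.
$$
So $\widetilde V$ is admissible.

Call $i$ a *contact time* if $V_i^{(0)}=M_i$. Time zero is a contact time. Let $\Omega$ be the event that every $m$ consecutive times in $\{0,\ldots,N\}$ include one. At a contact time $i$, all the values $V_i^{(j)}$ with $j\le i$ equal $M_i$, and these recursions agree from then on. On $\Omega$ we therefore have $\widehat V_k=V_k^{(0)}$ for all $k$, and hence $\widetilde V_N=V_N^{(0)}$.

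Off $\Omega$, some contact time $i$ is followed by $m$ times without contact. By (S2),
$$
M_{i+m}>V^{(0)}_{i+m}\ge M_i\prod_{k=i}^{i+m-1}\theta^{A_k}.
$$
By (S3), this implies $\sum_{k=i}^{i+m-1}X_k\le B$ for a fixed $B$. So (S6) gives $P(\Omega^c)\le CNe^{-cm}$, and
$$
P^*_{K,m}\ge E[\widetilde V_N]\ge E[V_N^{(0)}]-P(\Omega^c)\ge\Gamma_K(\eta)-CNe^{-cm}.
$$
Section S2.3 shows that $\Gamma_K(\eta)$ is bounded away from zero, which proves (b). $\square$

## S6 Proof of Proposition 2

(a) Given a risk function with blips $\theta$, compare it with the constant risk function of the same prevalence, which satisfies the g-null. The total variation distance between the two samples is at most $2nP_K^*$. This tends to zero by Theorem 2.

(b) Take a risk function $p'$ for horizon $K-1$ with blips $\theta$ and prevalence at least $P^*_{K-1}/2$. With $\kappa=e^{\|\alpha\|}$, define
$$
p(h_K,a_K)=p'(h_{K-1},a_{K-1})\,\theta(l_K)^{a_K}/\kappa.
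$$
This is a risk function for horizon $K$ with blips $\theta$.

Choose $l^*$ with $\theta(l^*)\ne1$. Then $P(Y=1,L_K=l^*)\ge cP^*_{K-1}$. By Theorem 2, the number of subjects with $Y=1$ and $L_K=l^*$ tends to infinity in probability. Among these subjects, the treatments $A_K$ are independent with odds $\theta(l^*)\pi(1\mid l^*)/\pi(0\mid l^*)$. Under every distribution satisfying the g-null, the odds are $\pi(1\mid l^*)/\pi(0\mid l^*)$. The exact binomial test of the latter value has the required level, and its power tends to one. $\square$
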